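# A Short Proof of the Skeleton Obstruction for Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of (Wang & Wang, 2024) concerns data that mix a manifold with a lower dimensional skeleton. Along the extra directions of the manifold, the training target of a diffusion model has size of order 1 near the skeleton, but at most the order of the noise level away from it. We give a short proof from a single application of Bayes' rule. After a constant is subtracted from the target, the skeleton drops out of the numerator, and the denominator only needs to be bounded below by the mass of one ball. The proof also identifies the target near the skeleton, with an error rate given by the gap in dimensions. We make explicit a positivity condition that the original proof uses tacitly, and show that the statement is false without it.

## 1. Introduction

The manifold hypothesis (Bengio et al., 2013) places natural data near a submanifold of low dimension. The union of manifolds hypothesis (Brown et al., 2023) lets this dimension depend on the connected component. The CW complex hypothesis (Wang & Wang, 2024) lets it vary inside a component, so that skeletons of lower dimension may carry positive mass.

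The principal mathematical result of Wang and Wang is their Proposition 4.2. It compares the training target of a diffusion model near a skeleton and away from it, and underlies their account of why fine details are learned poorly. Its proof takes four lemmas and two corollaries. These estimate the likelihood and the conditional mean of the noise for each of two components in each of two regions, and the estimates are then recombined.

This note makes three contributions:

1. In Section 2 and Appendix A, we prove all four estimates of that proposition without auxiliary lemmas. Each of the two pointwise estimates is an upper bound on one integral divided by the mass of one ball.

2. The same argument sharpens the lower bound near the skeleton to an asymptotic formula with an error rate.

3. In Section 3 and Appendix B, we show that this lower bound can fail over a part of the skeleton that carries no data. We also check that our proof applies wherever the original one is valid.

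**Comparison with past literature** The closest work is (Wang & Wang, 2024, Appendix C.3), which is the only earlier proof of the proposition that we know. For stratified spaces, (Martinez et al., 2026, Section 5.1) show that the stratum of lowest dimension governs the score near a singularity. They also work with component scores and their posterior weights. Their strata may be curved but are assumed to cross transversally, which excludes the nested pair considered here. Two-term expansions of the density and the score on a manifold with corners are obtained in (Brosse & Dalalyan, 2026). Such expansions give finer information on a single component, and would still have to be recombined to treat a mixture. Our proof computes no component score or posterior weight, and never expands or differentiates the noised density.

The tools we use are old. The Bayes formula for a Gaussian denoiser is standard; see (Efron, 2011; Wan et al., 2024). The cancellation of coordinates normal to a linear subspace is the basis of the score decomposition in (Chen et al., 2023). Bounding a Bayes denominator by the mass of a small ball is a standard step in posterior contraction arguments (Ghosal et al., 2000). Away from the skeleton we use the vanishing mean of the Gaussian, as Wang and Wang do in their Lemma C.3. Our contribution is the shorter route through the identity (9) below.

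## 2. Obstruction for diffusion models near a skeleton

### 2.1. Local model

We use the model of (Wang & Wang, 2024, Section 4.2.1). Let $0\le k<d<D$ and $K=\mathbb R^k\subset M=\mathbb R^d\subset\mathbb R^D$. Split vectors accordingly as $u=(u^{(K)},u^{(M\ominus K)},u^\perp)$, and abbreviate the extra coordinates by
$$u':=u^{(M\ominus K)}.$$
Let $U\subset\mathbb R^D$ be a region containing the open unit ball. The data distribution is
$$\nu=(1-\gamma)\nu_M+\gamma\nu_K,\qquad 0<\gamma<1,\tag{1}$$
where the probability measures $\nu_M$ and $\nu_K$ have smooth densities $\rho_M$ on $M$ and $\rho_K$ on $K$, with
$$\rho_M>0\text{ on }B_M(0,1),\qquad \rho_K>0\text{ on }B_K(0,1).\tag{2}$$
As in the original proof, we take $\rho_M$ to be bounded. This is automatic for compactly supported data, and Appendix B.2 removes the assumption.

The noised sample is $x_t=\sqrt{\bar\alpha_t}\,x_0+\sqrt{1-\bar\alpha_t}\,\varepsilon$, where $x_0\sim\nu$ and $\varepsilon\sim\mathcal N(0,I)$ are independent. Put $\sigma=\sqrt{(1-\bar\alpha_t)/\bar\alpha_t}$, which is $\sqrt{\delta_t}$ in the original notation. Then
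$$z_t:=x_t/\sqrt{\bar\alpha_t}=x_0+\sigma\varepsilon.\tag{3}$$
The model is trained to approximate the **intrinsic target noise** $\bar\varepsilon(x_t,t)=\mathbb E(\varepsilon\mid x_t)$. We study its extra coordinates,
$$\eta(z):=\mathbb E(\varepsilon'\mid z_t=z),\qquad\text{so that}\qquad\eta(z_t)=\bar\varepsilon(x_t,t)^{(M\ominus K)}.\tag{4}$$

The symbols $\lesssim$ and $\gtrsim$ denote inequalities that hold for all small $\sigma$, up to positive constants independent of $\sigma$ and of the points involved.

### 2.2. Magnitude of the target noise

Let $\Omega_M^\sigma$ be the $\sigma$-neighborhood in $\mathbb R^D$ of
$$\Omega_M=\{z\in M:\ \tfrac13\le|z'|\le\tfrac23,\ |z^{(K)}|\le\tfrac12\},$$
and let $\Omega_K^\sigma$ be the shell
$$\Omega_K^\sigma=\{z\in U:\ |z^\perp|\le\sigma,\ \tfrac\sigma2\le|z'|\le\sigma\}.$$

**Proposition 2.1** (cf. Wang & Wang, 2024, Proposition 4.2)**.** *The following hold as $\sigma\to0$.*

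1. *Away from the skeleton,*
$$\mathbb P(z_t\in\Omega_M^\sigma)\gtrsim1,\tag{5}$$
$$|\eta(z)|\lesssim\sigma\quad\text{for all }z\in\Omega_M^\sigma.\tag{6}$$

2. *Near the skeleton,*
$$\mathbb P(z_t\in\Omega_K^\sigma)\gtrsim1.\tag{7}$$
*Fix any compact set $A\subset K$ on which $\rho_K>0$. For all $z\in\Omega_K^\sigma$ with $z^{(K)}\in A$,*
$$\Big|\eta(z)-\frac{z'}{\sigma}\Big|\lesssim\sigma^{d-k},\qquad\text{and hence}\qquad|\eta(z)|\ge\frac14.\tag{8}$$
*In particular, (8) holds on all of $\Omega_K^\sigma$ if the skeleton carries data throughout $U$, meaning that $U$ is bounded and $\rho_K>0$ on $K\cap\overline U$.*

The proof is in Appendix A.1. Its main step is to rewrite (3) as
$$\eta(z)-\frac{z'}{\sigma}=-\frac1\sigma\,\mathbb E(x_0'\mid z_t=z).\tag{9}$$
By Bayes' rule, the right side is a quotient of two integrals. Since $x_0'=0$ on $K$, only $\nu_M$ contributes to the numerator, which is $\lesssim\sigma^d$. The skeleton alone makes the denominator $\gtrsim\sigma^k$.

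*Table 1.* What replaces each part of the original proof.

| Task | (Wang & Wang, 2024) | This note |
|---|---|---|
| Probabilities of the two regions | Corollaries C.2 and C.5, by integrating likelihood bounds | Two events that do not depend on $\sigma$ |
| Denominator | Four upper and lower bounds on component likelihoods, in Lemmas C.1 and C.4 | The mass of one ball |
| Numerator near the skeleton | Lemmas C.3, C.4 and C.6, then a comparison of weighted terms | Identity (9) and boundedness of $\rho_M$ |
| Numerator away from the skeleton | Lemmas C.1 and C.3, then recombination | The same symmetry and tail bound, applied to one integral |

## 3. Interpretation of the positivity condition

The original proposition asserts $|\eta|\gtrsim1$ on the whole shell, although (2) only places data on the part of $K$ inside the unit ball. If $U$ is the unit ball and the balls in (2) are read as closed, there is no discrepancy, and Proposition 2.1 gives the statement exactly as printed. For larger $U$, some condition is needed.

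**Proposition 3.1.** *For any $1\le k<d<D$, there is a model as in Section 2.1, with $\nu$ compactly supported in $U$, and there are points $z_\sigma\in\Omega_K^\sigma$ such that $|\eta(z_\sigma)|\lesssim\sigma$.*

The example is given in Appendix B.1. The original proof uses positivity tacitly in its inequality (25), a lower bound on the likelihood of the skeleton. Appendix B.2 shows that our argument gives (8) wherever that inequality is true, so the shorter proof loses no case. It also covers data that are cut off sharply at the boundary of a convex region $U$.

## 4. Conclusions, limitations and future directions

The contrast between the two regions has two elementary causes. Near the skeleton, a ball of radius $2\sigma$ has mass $\gtrsim\sigma^k$, while the mass off the skeleton has Gaussian weight $\lesssim\sigma^d$. Away from the skeleton, the density is nearly constant at scale $\sigma$, so the noise nearly averages to zero.

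Like the original result, ours concerns a flat local model, and its constants depend on the dimensions. It describes the training target and does not prove that a network will neglect the region where this target is small. Such a statement about training would be a natural next step. The other two propositions of (Wang & Wang, 2024), on the manifold indicator and on ReLU networks, are independent of this one and are not treated here.

## Impact Statement

This note simplifies an existing proof and introduces no model or dataset. We foresee no direct societal effects.

## References

Bengio, Y., Courville, A., and Vincent, P. Representation learning: A review and new perspectives. *IEEE Trans. Pattern Anal. Mach. Intell.*, 35(8):1798–1828, 2013.

Brosse, N. and Dalalyan, A. S. Boundary-layer asymptotics for Gaussian-smoothed singular measures. *arXiv:2607.04514*, 2026.

Brown, B. C. A., Caterini, A. L., Ross, B. L., Cresswell, J. C., and Loaiza-Ganem, G. Verifying the union of manifolds hypothesis for image data. In *ICLR*, 2023.

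Chen, M., Huang, K., Zhao, T., and Wang, M. Score approximation, estimation and distribution recovery of diffusion models on low-dimensional data. *arXiv:2302.07194*, 2023.

Efron, B. Tweedie's formula and selection bias. *J. Amer. Statist. Assoc.*, 106(496):1602–1614, 2011.

Ghosal, S., Ghosh, J. K., and van der Vaart, A. W. Convergence rates of posterior distributions. *Ann. Statist.*, 28(2):500–531, 2000.

Martinez, R., Tang, R., and Lin, L. A deep generative approach to stratified learning. *arXiv:2604.10650*, 2026.

Wan, Z., Wang, Q., Mishne, G., and Wang, Y. Elucidating flow matching ODE dynamics via data geometry and denoisers. *arXiv:2412.18730*, 2024.

Wang, Y. and Wang, Z. CW complex hypothesis for image data. In *ICML*, PMLR 235, 2024.

## A. Supplementary materials for Section 2

### A.1. Proof of Proposition 2.1

*Proof.* Assume $\sigma\le\frac1{36}$. The events
$$\{x_0\in\Omega_M,\ |\varepsilon|<1\}\qquad\text{and}\qquad\{x_0\in B_K(0,\tfrac12),\ |\varepsilon|<1,\ |\varepsilon'|\ge\tfrac12\}$$
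do not depend on $\sigma$, and have positive probability by (2) and independence. They imply $z_t\in\Omega_M^\sigma$ and $z_t\in\Omega_K^\sigma$ respectively. This proves (5) and (7).

Now fix $z$, let $y$ be its orthogonal projection to $M$, and put
$$w(x)=e^{-|x-y|^2/2\sigma^2},\qquad W=\int w\,\mathrm d\nu\ \ge\ e^{-2}\,\nu\big(B_M(y,2\sigma)\big).\tag{10}$$
For $x\in M$ we have $|z-x|^2=|y-x|^2+|z^\perp|^2$. By Bayes' rule, the law of $x_0$ given $z_t=z$ is therefore $w\,\mathrm d\nu/W$. Since $\sigma\varepsilon'=(y-x_0)'$ when $z_t=z$,
$$\eta(z)=\frac1{\sigma W}\int(y-x)'\,w(x)\,\mathrm d\nu(x).\tag{11}$$
The substitution $x=y+\sigma u$ gives
$$\int_M|x-y|^j\,w(x)\,\mathrm dx\lesssim\sigma^{d+j},\qquad j=0,1,2.\tag{12}$$

**1. Near the skeleton.** Let $z\in\Omega_K^\sigma$. We have $y'=z'$. Moreover, $x'=0$ on $K$ and $|x'|\le\sigma+|x-y|$ on $M$. As $\rho_M$ is bounded, (11) and (12) give
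$$\Big|\eta(z)-\frac{z'}\sigma\Big|=\frac1{\sigma W}\Big|\int x'\,w\,\mathrm d\nu\Big|\lesssim\frac1{\sigma W}\int_M(\sigma+|x-y|)\,w\,\mathrm dx\lesssim\frac{\sigma^d}{W}.\tag{13}$$
The ball $B_M(y,2\sigma)$ contains $B_K(z^{(K)},\sigma)$, on which $\rho_K\gtrsim1$ if $z^{(K)}\in A$. Thus $W\gtrsim\sigma^k$ by (10). Since $|z'|/\sigma\ge\frac12$ and $d>k$, this proves (8).

For the last assertion of the proposition, choose $A$ to be a compact neighborhood in $K$ of $K\cap\overline U$ on which $\rho_K>0$. The compact set $\{z\in\overline U:z^{(K)}\notin\operatorname{int}_K A\}$ is disjoint from $K$, so it misses $\Omega_K^\sigma$ for small $\sigma$.

**2. Away from the skeleton.** Let $z\in\Omega_M^\sigma$. Then $|y|\le\frac56+\sigma$ and $|y'|\ge\frac13-\sigma$, which yields three facts.

(a) $W\gtrsim\sigma^d$. Indeed, $B_M(y,2\sigma)\subset B_M(0,\frac{11}{12})$, where $\rho_M\gtrsim1$.

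(b) $|\rho_M(x)-\rho_M(y)|\lesssim|x-y|$ for all $x\in M$. For $|x|\le\frac{11}{12}$ this is the mean value theorem. Otherwise $|x-y|\ge\frac1{18}$ and $\rho_M$ is bounded.

(c) $|x-y|\ge\frac14$ for all $x\in\operatorname{supp}\nu_K$.

The function $(y-x)'w(x)$ is odd about $y$, so its Lebesgue integral over $M$ vanishes. By (b) and (12),
$$\Big|\int(y-x)'\,w\,\mathrm d\nu_M\Big|=\Big|\int_M(y-x)'\,w\,\big(\rho_M(x)-\rho_M(y)\big)\,\mathrm dx\Big|\lesssim\sigma^{d+2}.$$
Since $s^{d+2}e^{-s^2/2}$ is bounded for $s\ge0$, we also have
$$|x-y|\,w(x)\lesssim\frac{\sigma^{d+2}}{|x-y|^{d+1}}\lesssim\sigma^{d+2}\qquad\text{whenever }|x-y|\ge\tfrac14.\tag{14}$$
By (c), the integral against $\nu_K$ is then $\lesssim\sigma^{d+2}$ in norm as well. Now (11) and (a) give $|\eta(z)|\lesssim\sigma^{d+2}/\sigma^{d+1}=\sigma$, which is (6). □

## B. Supplementary materials for Section 3

Nothing in this appendix is used in the proof of Proposition 2.1.

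### B.1. Proof of Proposition 3.1

*Proof.* Take $U=B_{\mathbb R^D}(0,5)$. Let $\rho_K$ and $\rho_M$ be smooth probability densities that are positive exactly on the open balls $B_K(0,2)$ and $B_M(0,4)$. In the standard basis, set $z_\sigma=3\mathbf e_1+\sigma\mathbf e_{k+1}$, which lies in $\Omega_K^\sigma$.

Facts (a), (b) and (c) hold at $y=z_\sigma$, because $\rho_M(3\mathbf e_1)>0$, the function $\rho_M$ is Lipschitz, and $y$ is at distance at least $1$ from $\operatorname{supp}\nu_K$. Step 2 of Appendix A.1 uses nothing else about $y$, so $|\eta(z_\sigma)|\lesssim\sigma$. □

### B.2. Other readings of the local model

**Cases covered by the original proof.** Inequality (13) holds on the entire shell, with no positivity assumption. After normalizing factors are cancelled, inequality (25) of (Wang & Wang, 2024) reads
$$\int e^{-|z-x|^2/2\sigma^2}\,\mathrm d\nu_K(x)\gtrsim\sigma^k.$$
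The integrand is at most $w(x)$. Wherever this inequality is true, we therefore have $W\gtrsim\sigma^k$, and (13) gives (8).

**Sharp cutoff.** Suppose that $U$ is bounded and convex, that $\rho_K>0$ on $K\cap\overline U$, and that $\nu$ is replaced by its normalized restriction to $U$. The proofs of (5), (6), (7) and (13) are unchanged, since they use smoothness only inside the unit ball.

To bound $W$, let $z\in\Omega_K^\sigma$ and let $a$ be its projection to $K$. For $v\in B_K(0,\frac12)$, the point $q=v-(z-a)/(2\sigma)$ satisfies $|q|^2\le\frac14+\frac12<1$, so $q\in U$. By convexity,
$$\frac{z+2\sigma q}{1+2\sigma}=\frac{a+2\sigma v}{1+2\sigma}\in K\cap U.$$
These points fill a ball in $K$ of radius $\sigma/(1+2\sigma)$. They lie within $O(\sigma)$ of $y$, because $U$ is bounded. On this ball $w\gtrsim1$ and $\rho_K\gtrsim1$. Hence $W\gtrsim\sigma^k$, and (8) holds on the whole shell.

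**Unbounded densities.** Suppose that $\rho_M$ is smooth but unbounded. In both (6) and (8), the point $y$ stays in a bounded set, say $|y|\le R-1$. On $\{|x|>R\}$ we have $|x-y|\ge1$, and in Step 1 also $|x'|\le2|x-y|$. By (14), this part of $\nu_M$ contributes $O(\sigma^{d+2})$ to the integrals $\int x'w\,\mathrm d\nu$ and $\int(y-x)'w\,\mathrm d\nu$ of Steps 1 and 2 respectively. The remaining part has a bounded density that agrees with $\rho_M$ on the unit ball, so it is estimated as before. The lower bounds on $W$ are unaffected, and Proposition 2.1 continues to hold.
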